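# A Short Proof of Uniformity for Two Methods of Sampling Web Pages

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the web sampling algorithms of Rusmevichientong, Pennock, Lawrence, and Giles (Rusmevichientong *et al.* 2001) are asymptotically uniform. It covers both the limit theorem for DIRECTED-SAMPLE and the explicit convergence bound for UNDIRECTED-SAMPLE. The original analysis quotes two limit theorems for Markov chains and three spectral estimates. We work instead from one identity, obtained by expanding a square. The undirected bound is recovered with a slightly better constant, and the directed theorem acquires a finite-time error bound.

## Introduction

A random crawl of the web sees some pages much more often than others. A sampler can compensate by keeping each visited page with probability inversely proportional to its long-run frequency. Henzinger *et al.* (Henzinger *et al.* 2000) apply this idea using estimates of PageRank. Bar-Yossef *et al.* (Bar-Yossef *et al.* 2000) instead modify the graph so that all frequencies are equal.

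Rusmevichientong *et al.* (Rusmevichientong *et al.* 2001) prove a uniformity guarantee for the first approach, in two forms. Their Proposition 1 gives uniformity in the limit on directed graphs, and rests on the convergence and ergodic theorems for Markov chains. Their Proposition 2 gives an explicit rate on undirected graphs. It rests on three results of Diaconis and Stroock (Diaconis & Stroock 1991), which bound the distance to stationarity, the second largest eigenvalue, and the smallest eigenvalue.

Mihail (Mihail 1989) and Fill (Fill 1991) analyze a walk through the variance that it loses in one step. Their method applies to directed and undirected graphs alike. In its usual form, however, it gives a rate for these walks that is worse than that of Proposition 2 by a factor of about the maximum degree.

In this paper, we use a two-function form of the variance argument that avoids this loss, so that one identity yields both propositions. The tools are elementary linear algebra, compactness, and the Cauchy–Schwarz inequality. The **Setup and Notation** Section derives the identity, and the next two sections apply it to the algorithms. The **Comparisons** Section identifies what is borrowed and what is saved.

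## Setup and Notation

Let $\mathcal S=\{1,\ldots,n\}$, with $n\ge2$, be the set of pages. As in the original model, every page has a self loop, and any links added at dead ends count as ordinary links. The crawler follows a uniformly chosen link from its current page. We write $\mathbf P$ for its transition matrix, so $P_{xx}>0$ for all $x$.

**Assumption 1** *For all $x,y\in\mathcal S$, some sequence of links leads from $x$ to $y$.*

A positive stationary distribution $\pi$ exists. Indeed, $\mathbf P$ fixes the constant column vectors, so $z\mathbf P=z$ for some real row vector $z\ne0$. Then $|z|\le|z|\mathbf P$ entrywise. Both sides have the same sum, so they are equal, and we normalize $|z|$ to obtain $\pi$. Since $\pi(y)\ge\pi(x)P_{xy}$, positivity spreads along links to every page.

For real functions on $\mathcal S$, put $\langle g,f\rangle=\sum_x\pi(x)g(x)f(x)$ and $\|f\|^2=\langle f,f\rangle$. Let $H$ be the space of functions with mean zero under $\pi$. By stationarity, $\mathbf P$ maps $H$ into itself. Define

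$$\sigma=\max\{\langle g,\mathbf Pf\rangle : f,g\in H,\ \|f\|=\|g\|=1\}.$$

This is the norm of $\mathbf P$ on $H$, so $\sigma\ge0$ and $\|\mathbf Ph\|\le\sigma\|h\|$ for $h\in H$. The maximum is attained by compactness. From now on, $f$ and $g$ denote a maximizing pair.

Let $(A,B)$ be one step of the stationary crawl: $\Pr\{A=x,B=y\}=\pi(x)P_{xy}$. Both $A$ and $B$ have distribution $\pi$, so expanding the square gives

$$E\big[(g(A)-f(B))^2\big]=2(1-\sigma). \tag{1}$$

**Lemma 1** *We have $\sigma<1$. Moreover, for all $s,i\in\mathcal S$ and $t\ge0$ (with $\sigma^0=1$),*

$$\big|(\mathbf P^t)_{si}-\pi(i)\big|\le\sqrt{\frac{\pi(i)(1-\pi(s))}{\pi(s)}}\;\sigma^t.$$

**Proof.** By (1), $\sigma\le1$, and equality would force $g(x)=f(y)$ for every link from $x$ to $y$. The self loops would then give $g=f$, and Assumption 1 would make $f$ constant. This is impossible for a unit vector in $H$.

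Next, let $h_j=1_{\{j\}}-\pi(j)$. This function lies in $H$, and $\|h_j\|^2=\pi(j)(1-\pi(j))$. Since $\langle h_s,h\rangle=\pi(s)h(s)$ for every $h\in H$,

$$\pi(s)\,\big|(\mathbf P^t)_{si}-\pi(i)\big|=|\langle h_s,\mathbf P^th_i\rangle|\le\|h_s\|\,\|h_i\|\,\sigma^t.$$

Divide by $\pi(s)$ and use $\|h_i\|^2\le\pi(i)$. ■

## Algorithm DIRECTED-SAMPLE and Analysis

The parameters are a starting page $s_0$, a burn-in time $N\ge0$, crawl lengths $K,M\ge1$, and a constant $\beta>0$.

**Algorithm DIRECTED-SAMPLE**

1. Take $N$ steps of the crawl from $s_0$.
2. Record the pages $X_1,\ldots,X_K$ reached in the next $K$ steps.
3. From each distinct recorded page $i$, run a fresh crawl $Z_0=i,Z_1,\ldots,Z_M$. Let $\tilde\pi(i)$ be the fraction of $Z_1,\ldots,Z_M$ equal to $i$.
4. Keep each $X_l$ with probability $\min\{1,\beta/\tilde\pi(X_l)\}$, read as $1$ if $\tilde\pi(X_l)=0$.

The original step four is specified only when $\beta<\min_l\tilde\pi(X_l)$, and it agrees with ours in that case. We return to this convention after the proof. For either algorithm, $W_i$ counts the copies of page $i$ that are kept.

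**Proposition 1** *For every page $i$ with $\beta\le\pi(i)$,*

$$\left|\frac{E[W_i]}K-\beta\right|\le\frac{\sigma^N}{\sqrt{\pi(s_0)}}+\frac2{\sqrt{M(1-\sigma)}}.$$

*In particular, $\lim_{N,M\to\infty}E[W_i]=\beta K$.*

**Proof.** We may suppose that the independent crawl from $i$ in step three is run even if $i$ was not recorded, since this does not change the sample. Write

$$p=\pi(i),\qquad q=\frac1K\sum_{l=1}^K(\mathbf P^{N+l})_{s_0i},\qquad \alpha=\min\{1,\beta/\tilde\pi(i)\}.$$

By independence, $E[W_i]/K=qE[\alpha]$.

If $\tilde\pi(i)\ge\beta$, then $p\alpha-\beta=\alpha(p-\tilde\pi(i))$. Otherwise $\alpha=1$ and $0\le p-\beta<p-\tilde\pi(i)$. In both cases $|p\alpha-\beta|\le|\tilde\pi(i)-p|$, so

$$\left|\frac{E[W_i]}K-\beta\right|\le|q-p|+E|\tilde\pi(i)-p|. \tag{2}$$

Lemma 1 bounds the first term by $\sigma^N/\sqrt{\pi(s_0)}$.

For the second term, put $\varepsilon_k=(\mathbf P^k)_{ii}-p$. Lemma 1 with $s=i$ gives $|\varepsilon_k|\le\sigma^k$. Hence, for $r\le t$, the Markov property gives

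$$E[h_i(Z_r)h_i(Z_t)]=(\mathbf P^r)_{ii}\,\varepsilon_{t-r}-p\,\varepsilon_t\le2\sigma^{t-r}.$$

Since $\tilde\pi(i)-p=\frac1M\sum_{r=1}^Mh_i(Z_r)$,

$$\big(E|\tilde\pi(i)-p|\big)^2\le E\big[(\tilde\pi(i)-p)^2\big]\le\frac2{M^2}\sum_{r,t=1}^M\sigma^{|t-r|}\le\frac4{M(1-\sigma)}. \tag{3}$$

Substituting in (2) completes the proof. ■

The hypothesis $\beta\le\pi(i)$ is implicit in the original statement, and it is necessary: under any acceptance rule, $E[W_i]\le Kq\to K\pi(i)$.

Some convention in step four is also necessary, because $\tilde\pi(i)$ can be zero. If $\beta<\min_i\pi(i)$, then (3) and Markov's inequality show that the original condition on $\beta$ holds with probability tending to one. Since $W_i\le K$, every way of handling the exceptional runs gives the same limit.

## Algorithm UNDIRECTED-SAMPLE and Analysis

Now suppose that links can be followed in both directions. Let $(\mathcal S,\mathcal E)$ be the resulting connected simple graph, with degrees $d(i)$, maximum degree $d_*$, and diameter $\gamma_*$. Each page still has a self loop, which is not counted in $\mathcal E$ or in $d(i)$. We keep the notation $\mathbf P,\pi,\sigma$ for this crawl, and set

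$$T=|\mathcal S|+2|\mathcal E|,\qquad D=d_*+1.$$

The distribution $\pi(i)=(d(i)+1)/T$ satisfies

$$\pi(x)P_{xy}=\begin{cases}1/T&\text{if }x=y\text{ or }\{x,y\}\in\mathcal E,\\0&\text{otherwise.}\end{cases} \tag{4}$$

Summing over $x$ shows that it is stationary, so no estimation phase is needed.

**Algorithm UNDIRECTED-SAMPLE**

1. Take $N$ steps of the undirected crawl from $s_0$.
2. Record the pages $X_1,\ldots,X_K$ reached in the next $K$ steps.
3. Keep each $X_l$ with probability $\beta/(d(X_l)+1)$, where the constant $\beta>0$ is small enough for these ratios to be probabilities.

Let $\Gamma$ be any collection of shortest paths that contains a path $\gamma_{xy}$ joining each pair $x<y$. It may consist of one path per pair or of all shortest paths. Let $b$ be the largest number of its paths that use the same edge.

**Proposition 2** *For every page $i$,*

$$\left|\frac{E[W_i]}K-\frac\beta T\right|\le\frac\beta{d(i)+1}\sqrt{\frac{T-d(s_0)-1}{d(s_0)+1}}\;\sigma^N,$$

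*where*

$$\sigma\le\max\left[1-\frac T{D^2\gamma_*b},\ 1-\frac2D\right].$$

The original statement has $2|\mathcal E|$ in place of the larger number $T$ in the last bound. It also expresses the rate as $\lambda_*$, the largest absolute value of an eigenvalue of $\mathbf P$ on $H$. This is the same number as $\sigma$: by (4), $\mathbf P$ is self-adjoint, and the norm of a self-adjoint operator in finite dimensions is its largest absolute eigenvalue. That fact serves only to match the notation.

**Proof.** With $q$ defined as before,

$$\frac{E[W_i]}K-\frac\beta T=\frac\beta{d(i)+1}\,\big(q-\pi(i)\big).$$

The first assertion therefore follows from Lemma 1, using $\pi(i)\le1$ and $\sigma^{N+l}\le\sigma^N$.

To bound $\sigma$, write the maximizing pair as $f=u+v$ and $g=u-v$. Then $u,v\in H$ and $\|u\|^2+\|v\|^2=1$, and

$$g(A)-f(B)=\big(u(A)-u(B)\big)-\big(v(A)+v(B)\big).$$

The product of the two brackets changes sign when $A$ and $B$ are exchanged. By the symmetry of (4), it has mean zero. Thus (1) becomes

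$$1-\sigma=\tfrac12E\big[(u(A)-u(B))^2\big]+\tfrac12E\big[(v(A)+v(B))^2\big]. \tag{5}$$

The self loops alone contribute $2\sum_x\pi(x)P_{xx}v(x)^2\ge\frac2D\|v\|^2$ to the second term.

The first term equals $\frac1T\sum_{e\in\mathcal E}\delta_e^2$, where $\delta_e$ is the absolute difference of $u$ across the edge $e$. Since $u$ has mean zero and $\pi\le D/T$, Cauchy–Schwarz along each path gives

$$\|u\|^2=\sum_{x<y}\pi(x)\pi(y)\big(u(x)-u(y)\big)^2\le\frac{D^2}{T^2}\sum_{x<y}\gamma_*\sum_{e\in\gamma_{xy}}\delta_e^2\le\frac{D^2\gamma_*b}T\cdot\frac1T\sum_{e\in\mathcal E}\delta_e^2.$$

Substituting both estimates in (5), we obtain

$$1-\sigma\ge\frac T{D^2\gamma_*b}\|u\|^2+\frac2D\|v\|^2\ge\min\left[\frac T{D^2\gamma_*b},\ \frac2D\right].\qquad■$$

## Comparisons

### Sources of the Argument

The individual techniques are classical, and the contribution here is their arrangement around (1).

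The number $\sigma$ is the singular value used by Fill (Fill 1991), and the inequality in Lemma 1 is a pointwise form of his convergence bound. The identity of Mihail (Mihail 1989) behind that bound can be written as

$$E\big[((\mathbf Pf)(A)-f(B))^2\big]=\|f\|^2-\|\mathbf Pf\|^2.$$

Equation (1) is the variant in which $\mathbf Pf$ is rescaled to unit length.

The substitution leading to (5) is ordinary polarization. The two quadratic forms in (5) and the path estimate come from Diaconis and Stroock (Diaconis & Stroock 1991), who build on the path method of Jerrum and Sinclair (Jerrum & Sinclair 1989). The self-loop estimate is the simplest case of the Diaconis–Stroock odd-path bound, and Greenhill (Greenhill 2013) emphasizes its usefulness. Summing covariances as in (3) is a standard proof of the weak law for finite chains (Kemeny & Snell 1960).

### Steps Removed

The shortest earlier route to both propositions that we know consists of two separate developments.

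For directed graphs, one finds a strictly positive power of $\mathbf P$, iterates a Doeblin contraction (Levin & Peres 2017, Theorem 4.9), and then proves a law of large numbers. Here, convergence comes from the equality case of (1). Inequality (2) also justifies passing to the limit in the random acceptance probability, which the original proof takes outside the expectation without comment.

For undirected graphs, one starts again. One expands $\mathbf P^t$ in eigenfunctions, characterizes the two extreme eigenvalues, and bounds each of them. Here, Lemma 1 is reused unchanged, and (5) bounds the contraction factor directly. The eigenfunction expansion and both eigenvalue characterizations disappear. The path estimate remains, and is proved in one display.

Fill's bound offers a common treatment of the two cases, but its usual application does not reach Proposition 2. That application compares $\mathbf P^*\mathbf P$ with $\mathbf P$ through the smallest self-loop probability (Montenegro & Tetali 2006; see also Jerison 2013, Section 1.3.4). With $a=T/(D^2\gamma_*b)$, it gives $\sigma^2\le1-2a/D$, a gap of about $a/D$. Equation (5) gives the gap $\min[a,2/D]$ without introducing a second chain.

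For either proposition alone, the saving over a carefully trimmed textbook argument is modest. The main simplification is that a single short argument proves both at full strength.

## Conclusion

We derived both uniformity guarantees of Rusmevichientong *et al.* from an identity for one step of the crawl. On a directed graph, self loops and connectivity prevent the square in this identity from vanishing, and uniformity in the limit follows. On an undirected graph, the square splits into two parts, one controlled by paths and the other by self loops. These parts give the two terms in the convergence rate.

## References

Bar-Yossef, Z.; Berg, A.; Chien, S.; Fakcharoenphol, J.; and Weitz, D. 2000. Approximating aggregate queries about web pages via random walks. In *Proceedings of the 26th International Conference on Very Large Data Bases.*

Diaconis, P., and Stroock, D. 1991. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1(1):36–61.

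Fill, J. A. 1991. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability* 1(1):62–87.

Greenhill, C. 2013. Making Markov chains less lazy. arXiv:1203.6668.

Henzinger, M.; Heydon, A.; Mitzenmacher, M.; and Najork, M. 2000. On near-uniform URL sampling. *Computer Networks* 33:295–308.

Jerison, D. 2013. General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.

Jerrum, M., and Sinclair, A. 1989. Approximating the permanent. *SIAM Journal on Computing* 18:1149–1178.

Kemeny, J. G., and Snell, J. L. 1960. *Finite Markov Chains.* Van Nostrand.

Levin, D. A., and Peres, Y. 2017. *Markov Chains and Mixing Times.* Second edition. American Mathematical Society.

Mihail, M. 1989. Conductance and convergence of Markov chains: A combinatorial treatment of expanders. In *Proceedings of the 30th Annual Symposium on Foundations of Computer Science,* 526–531.

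Montenegro, R., and Tetali, P. 2006. Mathematical aspects of mixing times in Markov chains. *Foundations and Trends in Theoretical Computer Science* 1(3):237–354.

Rusmevichientong, P.; Pennock, D. M.; Lawrence, S.; and Giles, C. L. 2001. Methods for sampling pages uniformly from the World Wide Web. In *AAAI Fall Symposium on Using Uncertainty Within Computation.*
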